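# Lagrange Multipliers Are Locally Augmented for Almost Every Linear Perturbation of the Objective: Definable and Second-Order Regular Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of $f(x)-\langle c,x\rangle$ over $x\in\mathbb R^n$ subject to $G(x)\in K$, where $f$ and $G$ have locally Lipschitz derivatives and $K$ is a closed convex subset of a separable Hilbert space. The constraints are fixed, and no constraint qualification is assumed. Suppose that $K$ is second-order regular, or finite dimensional and definable (for instance, semialgebraic). We prove that, for almost every $c$, every Lagrange multiplier at every local solution is a local augmented Lagrange multiplier. Under a level boundedness condition, the ordinary and the global augmented multipliers then coincide. For definable $K$ and almost every $c$, we also bound the distance to each stationary point, locally and for bounded multipliers, by the residual of the optimality conditions. For arbitrary $K$ and almost every $c$, every multiplier at a local solution supports the local optimal value to first order and, for $C^2$ data, satisfies the second-order condition with the sigma term strictly. Examples show that the assumption on $K$ cannot be dropped and that Hölder derivatives do not suffice. We also answer negatively a question of Shapiro and Sun on lower semicontinuity of the sigma term.

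*Key words:* augmented Lagrangian; degenerate constraints; generic properties; optimal value function; error bounds; o-minimal structures

*MSC subject classification:* Primary: 90C30; secondary: 90C31, 49J53

## 1. Introduction

Rockafellar (1974) showed that, under mild conditions, a quadratic term added to the Lagrangian closes the duality gap of a nonconvex program. Whether the resulting dual problem has a solution is a finer question. Shapiro and Sun (2004) studied it for constraints given by inclusion in a convex set.

We work with the family of problems
$$
(P_{c,y})\qquad \min_{x\in\mathbb R^n}\ f_c(x):=f(x)-\langle c,x\rangle\quad\text{subject to}\quad G(x)+y\in K .
$$
Throughout, $K$ is a nonempty closed convex subset of a separable Hilbert space $\mathcal Y$. The mappings $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal Y$ are $C^{1,1}$, meaning that their derivatives are locally Lipschitz. We write $v_c(y)$ for the optimal value and $(P_c)$ for $(P_{c,0})$. The set of Lagrange multipliers of $(P_c)$ at $x$ is
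$$
\Lambda(c,x):=\{\lambda\in N_K(G(x)):\ \nabla f(x)+DG(x)^*\lambda=c\}.
$$
If $v_c(0)$ is finite, the set $\mathcal A(c)$ of *augmented Lagrange multipliers* consists of those $\lambda$ for which some $\tau\ge0$ satisfies
$$
v_c(y)\ge v_c(0)+\langle\lambda,y\rangle-\tau\|y\|^2\qquad\forall y\in\mathcal Y .
$$

At an optimal solution $x$ one has $\mathcal A(c)\subset\Lambda(c,x)$. The inclusion can be strict, and $\mathcal A(c)$ can be empty even under Robinson's constraint qualification. Shapiro and Sun (2004, Theorems 3.2 and 3.4) obtained augmented multipliers from Lipschitz stability of solutions, or from a second-order sufficient condition at the multiplier in question. Conditions of the second kind were developed by Rückmann and Shapiro (2009), Dolgopolik (2017), and Mohammadi et al. (2021). They also underlie the local theory of the method of multipliers (Fernández and Solodov 2012, Hang and Sarabi 2023). When multipliers are not unique these conditions are demanding, because optimality only yields a second-order inequality in which the multiplier depends on the direction.

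The usual justification of such hypotheses is genericity. Spingarn and Rockafellar (1979), Shapiro (1997), and Drusvyatskiy et al. (2016) obtain generic second-order or nondegeneracy conditions by perturbing the constraints. This removes the degeneracy, which is often part of the model, as with redundant or complementarity constraints. Spingarn (1982) keeps some constraints fixed but requires a nondegenerate description of them. Results in which only the objective moves (Bolte et al. 2011, Drusvyatskiy et al. 2016) describe the geometry of a semialgebraic feasible set. They do not treat the multipliers of a given degenerate description of it.

We keep the constraints fixed and perturb only the objective. For Lebesgue almost every $c$, we prove the following.

1. For arbitrary $K$, every multiplier at a local solution supports the problem up to an error $o(\|y\|)$, with quadratic growth in $x$ (Theorem 3.1). For $C^2$ data, every such multiplier satisfies the strict second-order condition (Corollary 3.1).
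2. If $K$ is definable or second-order regular, the error is $O(\|y\|^2)$ (Theorem 3.2). Under level boundedness this gives $\mathcal A(c)=\Lambda(c,x)$ (Theorem 3.3).
3. If $K$ is definable, a local error bound for the primal variable holds at every stationary point, for bounded multipliers (Theorem 4.1).

No constraint qualification is used in these statements, and $f$ and $G$ need not be definable. To our knowledge they are new even for nonlinear semidefinite programs. They do not assert that multipliers exist. For the constraint $x_1^2=0$, for instance, there are none for almost every $c$.

Section 2 parametrizes the stationary points by a proximal mapping. Combining such a parametrization with Rademacher's theorem is classical (cf. Mignot 1976). The additional step here is to use multipliers of neighboring problems, chosen at density points, to bound the given problem from below. Existence is treated in §3 and stability in §4. Section 5 shows the limits of the results and answers the question raised at the end of §3.1 of Shapiro and Sun (2004).

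We use the following terminology. A pair $(u,y)$ is *admissible* if $G(u)+y\in K$. A point $x$ is *stationary* for $(P_c)$ if $\Lambda(c,x)\neq\emptyset$. The normal cone $N_K(z)$ is empty for $z\notin K$, and $\sigma(\cdot,S)$ is the support function of $S$. The Lagrangian and the augmented Lagrangian are
$$
L_c(u,\lambda):=f_c(u)+\langle\lambda,G(u)\rangle,\qquad
\mathcal L_c(u,\lambda,\tau):=\inf_{y\in K-G(u)}\{f_c(u)-\langle\lambda,y\rangle+\tau\|y\|^2\}.
$$

The second-order tangent set is
$$
T_K^2(z,d):=\{w:\operatorname{dist}(z+td+\tfrac12t^2w,K)=o(t^2),\ t\downarrow0\}.
$$
Following Bonnans et al. (1999), $K$ is *second-order regular* at $z$ if $\operatorname{dist}(w_k,T_K^2(z,d))\to0$ whenever $z+t_kd+\frac12t_k^2w_k\in K$, $t_k\downarrow0$ and $t_kw_k\to0$.

We call $K$ *definable* if $\mathcal Y=\mathbb R^m$ and $K$ is definable in an o-minimal expansion of the real field (van den Dries 1998). This covers all semialgebraic convex sets, as well as the exponential and power cones.

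## 2. A proximal parametrization of stationary points

In this section an integer $R\ge1$ is fixed, and all objects depend on it. Let $B\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin. Put
$$
\beta:=\operatorname{Lip}(\nabla f|_B)+R\operatorname{Lip}(DG|_B),\qquad \rho:=\beta+1,\qquad F(u):=f(u)+\tfrac\rho2|u|^2 .
$$
For $\|\mu\|\le R$, the function $F+\langle\mu,G\rangle$ is strongly convex on $B$ with modulus one. Since
$$
R\operatorname{dist}(w,K)=\sup_{\|\mu\|\le R}\{\langle\mu,w\rangle-\sigma(\mu,K)\},
$$
the same is true of $F+R\operatorname{dist}(G(\cdot)+y,K)$. Therefore
$$
\Psi(p,y):=\max_{u\in B}\{\langle p,u\rangle-F(u)-R\operatorname{dist}(G(u)+y,K)\}\tag{2.1}
$$
has a unique maximizer $\xi(p,y)$. The function $\Psi(\cdot,y)$ is convex and differentiable, and its gradient $\xi(\cdot,y)$ is Lipschitz with modulus one. Strong convexity also gives $|\xi(p,y)-\xi(p,0)|^2\le2R\|y\|$. We abbreviate
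$$
\psi(p):=\Psi(p,0),\qquad \xi(p):=\xi(p,0),\qquad \pi(p):=p-\rho\,\xi(p).
$$

**Lemma 2.1.** *Let $x\in B$, $\lambda\in N_K(G(x)+y)$ and $\|\lambda\|\le R$. Put $p:=\nabla f(x)+DG(x)^*\lambda+\rho x$. Then $\xi(p,y)=x$. If $y=0$, then also $\psi(p)=\langle p,x\rangle-F(x)$ and*
$$
\Psi(p,y')\le\psi(p)-\langle\lambda,y'\rangle\qquad\forall y'\in\mathcal Y.\tag{2.2}
$$

**Proof.** For every $w$ we have $R\operatorname{dist}(w,K)\ge\langle\lambda,w-G(x)-y\rangle$. The function $F+\langle\lambda,G\rangle$ is convex on $B$ and has gradient $p$ at $x$. Hence, for $u\in B$,
$$
\langle p,u\rangle-F(u)-R\operatorname{dist}(G(u)+y',K)\le\langle p,x\rangle-F(x)-\langle\lambda,y'-y\rangle .
$$
Equality holds for $(u,y')=(x,y)$, and all assertions follow. □

Let $E$ be the set of points $p$ that arise in Lemma 2.1 with $y=0$. For a closed ball $D\subset\mathcal Y$, let $E_D$ be the set of those that arise with some $\lambda\in D$. These sets are compact, because bounded sequences of multipliers have weakly convergent subsequences and the graph of $N_K$ is sequentially closed in the strong-weak topology.

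Let $p\in E$, $x:=\xi(p)$ and $c:=\pi(p)$. Then $x$ is stationary for $(P_c)$, and expanding the squares gives
$$
f_c(u)-f_c(x)=F(u)-\langle p,u\rangle+\psi(p)-\tfrac\rho2|u-x|^2 .\tag{2.3}
$$
If $(u,y)$ is admissible and $u\in B$, then $F(u)\ge\langle p+q,u\rangle-\Psi(p+q,y)$ for every $q$. Thus
$$
f_c(u)-f_c(x)\ge\langle q,u\rangle+\psi(p)-\Psi(p+q,y)-\tfrac\rho2|u-x|^2\qquad\forall q\in\mathbb R^n.\tag{2.4}
$$

Let $\mathcal D$ be the family of closed balls in $\mathcal Y$ with rational radii and centers in a fixed countable dense set.

**Definition 2.1.** A point $p\in E$ is *regular* if:

(i) $\xi$ has a derivative $H$ at $p$, and $I-\rho H$ is nonsingular;

(ii) $p$ is a Lebesgue density point of every set $E_D$, $D\in\mathcal D$, that contains it.

Wherever the derivative $H$ exists, it is symmetric with eigenvalues in $[0,1]$, and
$$
\psi(p+q)=\psi(p)+\langle\xi(p),q\rangle+\tfrac12\langle Hq,q\rangle+o(|q|^2).\tag{2.5}
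$$
We will repeatedly use that $\operatorname{dist}(p+q,S)=o(|q|)$ when $p$ is a density point of $S$.

**Lemma 2.2.** *The image under $\pi$ of the nonregular points of $E$ has measure zero. If $p$ is regular and $\xi(p)$ is a local solution of $(P_{\pi(p)})$, then $H\preceq I/\rho'$ for some $\rho'>\rho$.*

**Proof.** By the theorems of Rademacher and Lebesgue, the points of $E$ at which $\xi$ is not differentiable or (ii) fails form a null set. The Lipschitz mapping $\pi$ takes it to a null set. By the area formula (Evans and Gariepy 1992, Chapter 3), $\pi$ also takes the set where $D\pi=I-\rho H$ is singular to a null set.

For the second assertion, put $x:=\xi(p)$ and $c:=\pi(p)$. Let $q$ be small with $p+q\in E$. The point $x':=\xi(p+q)=x+Hq+o(|q|)$ is feasible, and $F(x')=\langle p+q,x'\rangle-\psi(p+q)$. By (2.3) and (2.5),
$$
0\le f_c(x')-f_c(x)=\tfrac12\langle Hq,q\rangle-\tfrac\rho2|Hq|^2+o(|q|^2).
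$$
Since $p$ is a density point of $E$, every direction is a limit of directions of such vectors $q$. Hence the eigenvalues of $H$ lie in $[0,1/\rho]$. The value $1/\rho$ is excluded by (i). □

### 2.1. Definable sets

For definable $K$ we can control the dependence of $\xi$ on $y$. We use the following theorem of Loi (1998). Given finitely many definable sets, the ambient space has a finite partition into definable $C^1$ manifolds, called strata, with three properties.

- Each given set is a union of strata.
- The closure of each stratum is a union of strata.
- Verdier's condition holds. If $\Sigma\ne\Sigma'$ are strata with $\Sigma\subset\operatorname{cl}\Sigma'$, then each point of $\Sigma$ has a neighborhood and a constant $C$ such that every unit vector of $T_a\Sigma$ is within $C|a-b|$ of $T_b\Sigma'$, for all $a\in\Sigma$ and $b\in\Sigma'$ in that neighborhood.

The next lemma is a standard type of consequence of this condition; see Bianchi et al. (2024) for a related use in optimization.

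**Lemma 2.3.** *Let $M:\mathbb R^s\times\mathbb R^m\to\mathbb R$ be locally Lipschitz and definable. Then $\mathbb R^s$ has a finite partition into definable sets $S$ with the following property. For every $j\in S$ there is $\ell$ such that*
$$
|M(j',y)-M(j',0)-M(j,y)+M(j,0)|\le\ell\,|j'-j|\,\|y\|
$$
*for all $j'\in S$ near $j$ and all $y$ near $0$.*

**Proof.** We may assume that $M(\cdot,0)=0$. We show by induction on $k$ that each definable set of dimension at most $k$ has such a partition. The case $k=0$ is trivial. By $C^1$ cell decomposition, it suffices to treat a cell of dimension $k$. Such a cell is the image of an open definable set $W\subset\mathbb R^k$ under a definable $C^1$ mapping whose inverse is a coordinate projection. We may therefore regard $M$ as a function on $W\times\mathbb R^m$.

Apply Loi's theorem to the graph of $M$ and its subset $W\times\{0\}\times\{0\}$. Let $W'$ be the set of those $w$ for which $(w,0,0)$ lies in a stratum of dimension $k$. It is open, and $W\setminus W'$ is covered by the induction hypothesis.

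Fix $w\in W'$ and let $\Sigma$ be the stratum of $(w,0,0)$. For almost every $(w',y)$ near $(w,0)$, the function $M$ is differentiable at $(w',y)$, and $b:=(w',y,M(w',y))$ lies in a stratum $\Sigma'$ of dimension $k+m$. Since there are finitely many strata, we have $\Sigma\subset\operatorname{cl}\Sigma'$ if the neighborhood is small. The space $T_b\Sigma'$ has the bounded normal vector $(\nabla M(w',y),-1)$. At $a:=(w',0,0)$ we have $T_a\Sigma=\mathbb R^k\times\{0\}\times\{0\}$ and $|a-b|=O(\|y\|)$. Verdier's condition gives
$$
|\nabla_wM(w',y)|\le\ell\|y\|,
$$
with $\ell$ independent of $(w',y)$. By Fubini's theorem and continuity, $M(\cdot,y)$ is Lipschitz with modulus $\ell\|y\|$ on a fixed ball about $w$, for all small $y$. □

**Proposition 2.1.** *Suppose that $K$ is definable. For almost every $p\in E$ with $|\xi(p)|<R$ there is $N$ such that*
$$
|\xi(p+q,y)-\xi(p)-Hq|\le N\|y\|+o(|q|),\tag{2.6}
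$$
*where the term $o(|q|)$ does not depend on $y\in\mathcal Y$.*

**Proof.** The function $\Psi$ need not be definable, so we compare it with a definable model of the type introduced by Fletcher (1982). For $j=(z,A,g)\in\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n$, put
$$
Q(j,y,h):=-\langle g,h\rangle+R\operatorname{dist}(z+Ah+y,K)+\tfrac{\rho+\beta}2|h|^2,\qquad M(j,y):=\min_hQ(j,y,h).
$$
The minimizer is bounded on bounded sets of $(j,y)$. Hence $M$ is locally Lipschitz, and it is definable. The mapping
$$
j(p):=\big(G(\xi(p)),\ DG(\xi(p)),\ \pi(p)-\nabla f(\xi(p))\big)
$$
is Lipschitz.

Let $p\in E$, and let $\lambda$ be a corresponding multiplier. Then $Q(j(p),y,h)\ge\langle\lambda,y\rangle+\frac12|h|^2$ and $Q(j(p),y,0)\le R\|y\|$. Thus $M(j(p),0)=0$, and the minimizer of $Q(j(p),y,\cdot)$ tends to $0$ as $y\to0$. Define
$$
\Phi_p(u,y):=F(u)-\langle p,u\rangle+\psi(p)+R\operatorname{dist}(G(u)+y,K).
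$$
By (2.3), Taylor's formula and the choice of $\beta$, we have for $u\in B$
$$
\Phi_p(u,y)\le Q(j(p),y,u-\xi(p))\le\Phi_p(u,y)+\beta|u-\xi(p)|^2 .\tag{2.7}
$$

Take the partition given by Lemma 2.3 for $M$. It divides $E$ into finitely many Borel sets $E\cap j^{-1}(S)$. Let $p$ be a density point of the set $E'$ of this division that contains it. Assume that $H=D\xi(p)$ exists and that $x:=\xi(p)$ satisfies $|x|<R$. We first prove that
$$
|\xi(p,y)-x|=O(\|y\|).\tag{2.8}
$$

Put $u:=\xi(p,y)$ and $h:=u-x$, so that $h\to0$ as $y\to0$. The point $u$ minimizes $\Phi_p(\cdot,y)$ over $B$, and $x$ is interior to $B$. For small $y$, the first inequality in (2.7) therefore gives
$$
\Phi_p(u,y)\le M(j(p),y).
$$

Let $T$ be the linear mapping that equals $\chi^{-1}I$ on each eigenspace of $H$ with eigenvalue $\chi>0$, and equals $(\beta+1)I$ on $\ker H$. Checking each eigenspace and using $\chi\le1$, we find
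$$
\langle Th,h\rangle-\tfrac12\langle HTh,Th\rangle-\beta|h-HTh|^2\ge\tfrac12|h|^2 .
$$
Choose $p'=p+q\in E'$ with $q=Th+o(|h|)$. By (2.5),
$$
\Phi_p(u,y)-\Phi_{p'}(u,y)=\langle q,h\rangle-\tfrac12\langle Hq,q\rangle+o(|h|^2).
$$
The second inequality in (2.7), applied at $p'$, gives
$$
\Phi_{p'}(u,y)\ge M(j(p'),y)-\beta|h-Hq|^2+o(|h|^2).
$$
Combining the last four displays, we obtain
$$
M(j(p),y)-M(j(p'),y)\ge\tfrac12|h|^2+o(|h|^2).
$$
By Lemma 2.3 the left-hand side is $O(|h|\,\|y\|)$. This proves (2.8).

Since $\xi$ is bounded, (2.8) implies that $p$ belongs to one of the closed sets
$$
E^N:=\{p':|\xi(p',y)-\xi(p')|\le N\|y\|\ \text{ for all }y\},\qquad N=1,2,\dots
$$
After discarding a further null set, we may assume that $p$ is a density point of such a set $E^N$. Given $q$, choose $p'\in E^N$ with $p'=p+q+o(|q|)$. Then
$$
|\xi(p+q,y)-\xi(p',y)|=o(|q|),\qquad |\xi(p',y)-\xi(p')|\le N\|y\|,\qquad \xi(p')=x+Hq+o(|q|),
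$$
uniformly in $y$. These relations give (2.6). □

We can now define the exceptional set $\mathcal N\subset\mathbb R^n$. For each $R$, take the image under $\pi$ of the nonregular points of $E$. If $K$ is definable, add the image under $\pi$ of the null set excluded in Proposition 2.1. Let $\mathcal N$ be the union of these sets over all integers $R\ge1$. It has measure zero.

Suppose that $c\notin\mathcal N$, $\lambda\in\Lambda(c,x)$ and $R>\max\{|x|,\|\lambda\|\}$. By Lemma 2.1, the point $p:=c+\rho x$ lies in $E$, with $\xi(p)=x$ and $\pi(p)=c$. Hence $p$ is regular, and it satisfies (2.6) if $K$ is definable. The proofs below use this notation.

## 3. Existence of augmented Lagrange multipliers

We begin with a result that requires nothing of $K$ beyond the standing assumptions.

**Theorem 3.1.** *Let $c\notin\mathcal N$, let $x$ be a local solution of $(P_c)$, and let $\lambda\in\Lambda(c,x)$. There is $\kappa>0$ with the following property. For every $\varepsilon>0$ there is a neighborhood $U$ of $x$ such that*
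$$
f_c(u)\ge f_c(x)+\langle\lambda,y\rangle+\kappa|u-x|^2-\varepsilon\|y\|\tag{3.1}
$$
*for all admissible pairs $(u,y)$ with $u\in U$.*

**Proof.** Choose $R>\max\{|x|,\|\lambda\|\}$. Take $\rho'$ from Lemma 2.2 and put $\kappa:=(\rho'-\rho)/4$. Let $D\in\mathcal D$ contain $\lambda$ and have diameter at most $\varepsilon$. Then $p$ is a density point of $E_D$.

For $u$ near $x$, put $h:=u-x$ and choose $q=\rho'h+o(|h|)$ with $p+q\in E_D$. By (2.2) there is $\lambda'\in D$ such that
$$
\Psi(p+q,y)\le\psi(p+q)-\langle\lambda',y\rangle\qquad\forall y.
$$
If $(u,y)$ is admissible, then (2.4), (2.5) and $H\preceq I/\rho'$ give
$$
\begin{aligned}
f_c(u)-f_c(x)&\ge\langle\lambda',y\rangle+\langle q,h\rangle-\tfrac12\langle Hq,q\rangle-\tfrac\rho2|h|^2+o(|h|^2)\\
&\ge\langle\lambda',y\rangle+2\kappa|h|^2+o(|h|^2).
\end{aligned}
$$
The remainder does not depend on $y$, and $\|\lambda'-\lambda\|\le\varepsilon$. This proves (3.1). □

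**Theorem 3.2.** *Let $c\notin\mathcal N$, let $x$ be a local solution of $(P_c)$, and let $\lambda\in\Lambda(c,x)$. Suppose that $K$ is definable, or that it is second-order regular at $G(x)$. Then there are $\kappa>0$, $\tau\ge0$ and a neighborhood $U$ of $x$ such that*
$$
f_c(u)\ge f_c(x)+\langle\lambda,y\rangle+\kappa|u-x|^2-\tau\|y\|^2\tag{3.2}
$$
*for all admissible pairs $(u,y)$ with $u\in U$. Equivalently,*
$$
\mathcal L_c(u,\lambda,\tau)\ge f_c(x)+\kappa|u-x|^2\qquad\forall u\in U .
$$
*If $K$ is definable, then $\kappa$, $\tau$ and $U$ can be chosen in common for all $\lambda$ in any bounded subset of $\Lambda(c,x)$.*

**Proof.** Choose $R>\max\{|x|,\|\lambda\|\}$, and let $\rho'$ and $\kappa$ be as in the preceding proof.

*Definable sets.* Integrating (2.6) along the segment from $p$ to $p+q$, we obtain
$$
\Psi(p+q,y)\le\Psi(p,y)+\langle x,q\rangle+\tfrac12\langle Hq,q\rangle+N|q|\,\|y\|+o(|q|^2).
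$$
Insert this into (2.4) with $q:=\rho'h$, where $h:=u-x$, and use (2.2). The result is
$$
f_c(u)-f_c(x)\ge\langle\lambda,y\rangle+2\kappa|h|^2-N\rho'|h|\,\|y\|+o(|h|^2).
$$
For small $h$ this implies (3.2) with $\tau:=(N\rho')^2/(2\kappa)$. The constants and the remainder are the same for all multipliers of norm less than $R$.

*Second-order regular sets.* Put $z:=G(x)$. For an admissible pair, let
$$
\Delta(u,y):=f_c(u)-f_c(x)-\langle\lambda,y\rangle=L_c(u,\lambda)-L_c(x,\lambda)-\langle\lambda,G(u)+y-z\rangle.\tag{3.3}
$$
We prove (3.2) with $\kappa/2$ in place of $\kappa$. If this fails, there are admissible pairs $(u_k,y_k)$ with $t_k:=|u_k-x|\to0$ and
$$
\Delta(u_k,y_k)<\tfrac\kappa2t_k^2-k\|y_k\|^2.\tag{3.4}
$$
Taking $q=0$ in (2.4) and using (2.2) gives $\Delta(u_k,y_k)\ge-\frac\rho2t_k^2$. Hence $t_k>0$ and $y_k=o(t_k)$.

Passing to a subsequence, we may assume that $t_k\downarrow0$ and $(u_k-x)/t_k\to h$. With $d:=DG(x)h$, we have
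$$
G(u_k)+y_k=z+t_kd+\tfrac12t_k^2w_k\in K,\qquad t_kw_k\to0 .
$$
The gradient of $L_c(\cdot,\lambda)$ is locally Lipschitz and vanishes at $x$. Thus (3.3) and (3.4) give $0\le-\langle\lambda,G(u_k)+y_k-z\rangle=O(t_k^2)$, and so $\langle\lambda,d\rangle=0$.

By second-order regularity, $T_K^2(z,d)$ is nonempty and
$$
\limsup_k\langle\lambda,w_k\rangle\le\sigma(\lambda,T_K^2(z,d))\le0 .
$$
Choose $w\in T_K^2(z,d)$ with $\langle\lambda,w\rangle>\sigma(\lambda,T_K^2(z,d))-\kappa/2$. Put $\tilde u_k:=x+t_kh$. There are $\tilde y_k=O(t_k^2)$ such that
$$
G(\tilde u_k)+\tilde y_k=z+t_kd+\tfrac12t_k^2w+o(t_k^2)\in K .
$$
Theorem 3.1 yields $\Delta(\tilde u_k,\tilde y_k)\ge\kappa t_k^2+o(t_k^2)$. Since $u_k-\tilde u_k=o(t_k)$, we also have $L_c(u_k,\lambda)-L_c(\tilde u_k,\lambda)=o(t_k^2)$. By (3.3),
$$
\Delta(u_k,y_k)=\Delta(\tilde u_k,\tilde y_k)+\tfrac12t_k^2\langle\lambda,w-w_k\rangle+o(t_k^2)\ge\tfrac34\kappa t_k^2+o(t_k^2).
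$$
This contradicts (3.4). □

We pass to global statements by the usual localization argument (cf. Rockafellar 1974, Dolgopolik 2017). It needs control at infinity.

**Condition (LB).** For some $\tau_0\ge0$, the function $f_c+\tau_0\operatorname{dist}(G(\cdot),K)^2$ has bounded level sets.

Recall that $\lambda$ is a *Fréchet subgradient* of $v_c$ at $0$ if $v_c(y)\ge v_c(0)+\langle\lambda,y\rangle+o(\|y\|)$.

**Theorem 3.3.** *Suppose that $G^{-1}(K)\neq\emptyset$. For almost every $c$ that satisfies* (LB)*, problem $(P_c)$ has a unique optimal solution $x$, and the following hold.*

(i) *The set of Fréchet subgradients of $v_c$ at $0$ equals $\Lambda(c,x)$. If Robinson's constraint qualification holds at $x$, then the directional derivative $v_c'(0,d)$ exists and equals $\sigma(d,\Lambda(c,x))$ for every $d\in\mathcal Y$.*

(ii) *If $K$ is definable, or second-order regular at $G(x)$, then $\mathcal A(c)=\Lambda(c,x)$.*

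**Proof.** Optimal solutions exist by (LB). They are subgradients of the convex function $c\mapsto-v_c(0)$. That function has at most one subgradient at almost every point, since the boundary of its domain is null and it is differentiable almost everywhere in the interior. We may therefore assume that $c\notin\mathcal N$ and that the solution $x$ is unique. Condition (LB) then implies:

$$
\text{if }(u_k,y_k)\text{ are admissible, }y_k\to0\text{ and }\limsup_k f_c(u_k)\le f_c(x),\text{ then }u_k\to x.\tag{3.5}
$$

Suppose that $\lambda\in\Lambda(c,x)$ is not a Fréchet subgradient. Then there are $\varepsilon>0$ and admissible pairs with $y_k\to0$ and
$$
f_c(u_k)<f_c(x)+\langle\lambda,y_k\rangle-\varepsilon\|y_k\|.
$$
By (3.5) we have $u_k\to x$, which contradicts Theorem 3.1.

Conversely, let $\lambda$ be a Fréchet subgradient. The admissible pairs $(u,G(x)-G(u))$, $u\to x$, give $\nabla_xL_c(x,\lambda)=0$. The pairs $(x,t(z-G(x)))$, with $z\in K$ and $t\downarrow0$, give $\lambda\in N_K(G(x))$. This proves the first assertion of (i), and also the inclusion $\mathcal A(c)\subset\Lambda(c,x)$.

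It follows that the lower directional derivative of $v_c$ is at least $\sigma(d,\Lambda(c,x))$. Under Robinson's constraint qualification, the upper one is at most this number (Bonnans and Shapiro 2000, Proposition 4.22). This completes the proof of (i).

To prove (ii), suppose that $\lambda\in\Lambda(c,x)\setminus\mathcal A(c)$. Then there are admissible pairs with
$$
f_c(u_k)<f_c(x)+\langle\lambda,y_k\rangle-k\|y_k\|^2.
$$
The numbers $f_c(u_k)+\tau_0\|y_k\|^2$ are bounded below by (LB), so $y_k\to0$. By (3.5) we have $u_k\to x$, which contradicts (3.2) for large $k$. □

In case (ii), the augmented dual problem is therefore solved, without a duality gap and with a finite penalty parameter, exactly when $x$ is stationary. Part (i) gives the marginal value formula of convex programming. For an individual nonconvex program, the classical estimates only place the directional quotients between the minimum and the maximum of $\langle\lambda,d\rangle$ over the multipliers (Gauvin and Dubeau 1982).

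### 3.1. Second-order conditions

The next result shows that the second-order condition (3.34) of Shapiro and Sun (2004) holds generically at all multipliers at once.

**Corollary 3.1.** *Suppose that $f$ and $G$ are $C^2$. Let $c\notin\mathcal N$, let $x$ be a local solution of $(P_c)$, and let $\lambda\in\Lambda(c,x)$. Then there is $\kappa>0$ such that*
$$
D^2_{xx}L_c(x,\lambda)(h,h)-\sigma\big(\lambda,T_K^2(G(x),DG(x)h)\big)\ge2\kappa|h|^2\tag{3.6}
$$
*for all $h$ with $DG(x)h\in T_K(G(x))$ and $\langle\lambda,DG(x)h\rangle=0$.*

**Proof.** If the second-order tangent set is empty, the left-hand side is $+\infty$. Otherwise, let $w$ belong to it. There are $y_t=O(t^2)$ such that
$$
G(x+th)+y_t=G(x)+tDG(x)h+\tfrac12t^2w+o(t^2)\in K.
$$
By (3.3) and Theorem 3.1,
$$
\tfrac12t^2\big[D^2_{xx}L_c(x,\lambda)(h,h)-\langle\lambda,w\rangle\big]\ge\kappa t^2|h|^2+o(t^2).
$$
Divide by $t^2$, let $t\downarrow0$, and take the supremum over $w$. □

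For nonlinear programs, (3.6) is the ordinary second-order sufficient condition. So, for any fixed $C^2$ data and almost every $c$, no local solution has a critical multiplier in the sense of Izmailov and Solodov (2015). The second-order hypothesis of Fernández and Solodov (2012) then holds at every multiplier of every local solution.

## 4. Stability of stationary points

In this section $K$ is definable. The following error bound applies to all stationary points, whether or not they are local solutions. It concerns the primal variable only.

**Theorem 4.1.** *Suppose that $K$ is definable. Let $c\notin\mathcal N$, let $x$ be stationary for $(P_c)$, and let $r>0$. Then there are a constant $C$ and a neighborhood $U$ of $x$ such that*
$$
|u-x|\le C\big(|\nabla_xL_c(u,\mu)|+\|y\|\big)\tag{4.1}
$$
*whenever $u\in U$, $\mu\in N_K(G(u)+y)$ and $\|\mu\|\le r$.*

**Proof.** Take $\lambda\in\Lambda(c,x)$ and $R>\max\{|x|,\|\lambda\|,r\}$. Put $h:=u-x$ and $e:=\nabla_xL_c(u,\mu)$. We may assume that $u\in B$ and $|e|\le|h|$. By Lemma 2.1, $u=\xi(p+q,y)$ with $q:=e+\rho h$. Hence (2.6) gives
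$$
|(I-\rho H)h|\le|e|+N\|y\|+o(|h|).
$$
Since $I-\rho H$ is nonsingular, (4.1) follows for small $h$. □

Theorem 4.1 applies in particular to the augmented Lagrangian. Let $\tau>0$, and let $u\in U$ be a critical point of $\mathcal L_c(\cdot,\mu,\tau)$. The updated multiplier is
$$
\mu^+:=2\tau\big(w-P_K(w)\big),\qquad w:=G(u)+(2\tau)^{-1}\mu ,
$$
where $P_K$ is the metric projection. It satisfies $\nabla_xL_c(u,\mu^+)=0$ and $\mu^+\in N_K(G(u)+y)$ with $y:=(2\tau)^{-1}(\mu-\mu^+)$. If $\|\mu^+\|\le r$, we obtain
$$
|u-x|\le C\,(2\tau)^{-1}\|\mu^+-\mu\|,
$$
with $C$ and $U$ independent of $\tau$.

The theorem also shows that the Lipschitz stability assumed by Shapiro and Sun (2004, Theorem 3.2(iv)) is generic.

**Corollary 4.1.** *Suppose that $K$ is definable and $G^{-1}(K)\ne\emptyset$. For almost every $c$ that satisfies* (LB)*, the following holds. If Robinson's constraint qualification holds at the optimal solution $x$ of $(P_c)$, then $(P_{c,y})$ has optimal solutions for all small $y$, and their distance from $x$ is $O(\|y\|)$.*

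**Proof.** By Robinson's stability theorem, $(P_{c,y})$ has feasible points that tend to $x$ as $y\to0$. By (LB) and (3.5), it has optimal solutions, and they tend to $x$. The constraint qualification persists near $(x,0)$, so these solutions have Lagrange multipliers, and the multipliers are uniformly bounded (Bonnans and Shapiro 2000, Theorem 2.87 and Proposition 4.43). Apply (4.1). □

For an individual objective, solutions of degenerate problems may move like $\|y\|^{1/2}$ even under quadratic growth (Gauvin and Janin 1988). Under the assumptions of Corollary 4.1, this happens only for a null set of objectives.

## 5. Counterexamples

The first example shows that, for general convex sets, the error $o(\|y\|)$ in Theorem 3.1 cannot be replaced by any prescribed smaller order. Taking $\omega(t)=t$ shows that the assumption on $K$ in Theorems 3.2 and 3.3(ii) cannot be dropped.

**Proposition 5.1.** *Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$. There are a closed convex set $K\subset\mathbb R^3$, a linear mapping $G:\mathbb R^2\to\mathbb R^3$ and a quadratic function $f$ with the following property. For every $c$ in an open half-plane,* (LB) *holds, and $(P_c)$ has a unique solution, which satisfies Robinson's constraint qualification and has a unique multiplier $\lambda$. Nevertheless,*
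$$
\liminf_{y\to0}\frac{v_c(y)-v_c(0)-\langle\lambda,y\rangle}{\|y\|\,\omega(\|y\|)}=-\infty .
$$

**Proof.** We use a lacunary sum of sawtooth functions, as in the classical constructions of nowhere differentiable functions. Put
$$
a_k:=1/k!,\qquad \theta_k(s):=a_k\operatorname{dist}(b_ks,\mathbb Z),\qquad \theta:=\sum_{k\ge1}\theta_k,\qquad \eta_k:=\frac1{32a_kb_k^2}.
$$
Choose the numbers $b_k>0$ successively, so large that
$$
\sum_{i<k}a_ib_i\le a_kb_k/k,\qquad \eta_k\le1/k,\qquad \omega(\eta_k)\le a_k/k .
$$
The function $\theta$ is bounded and continuous. Let $K$ be the epigraph of the convex function
$$
\gamma(z_1,z_2):=\max_{s\in\mathbb R}\{sz_1-\tfrac12s^2+\theta(s)z_2\}.
$$
We have $\gamma(s,0)=s^2/2$. The maximizer at $(s,0)$ is unique, so $\nabla\gamma(s,0)=(s,\theta(s))$.

Put $G(x):=(x_1,0,x_2)$ and $f(x):=-x_1^2/4$. Let $c=(c_1,-a)$ with $a>1/2$. Condition (LB) follows from $\gamma(z)\ge z_1^2/2-\|\theta\|_\infty|z_2|$. Robinson's constraint qualification holds because increasing $x_2$ moves $G(x)$ into the interior of $K$. The solution and its multiplier are
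$$
x=(s_0,s_0^2/2),\qquad \lambda=a\,(s_0,\theta(s_0),-1),\qquad s_0:=c_1/(a-\tfrac12).
$$
For $y=(0,\eta,0)$, the point $(s_0+t,\gamma(s_0+t,\eta))$ is feasible for $(P_{c,y})$. Substituting it gives
$$
v_c(y)-v_c(0)-\langle\lambda,y\rangle\le-\tfrac14t^2+a\max_r\big\{tr-\tfrac12r^2+\eta\,(\theta(s_0+r)-\theta(s_0))\big\}.\tag{5.1}
$$

Fix $k$. Choose $t=\pm1/(32b_k)$ so that $\theta_k$ is affine between $s_0$ and $s_0+8t$. Choose $\eta=\pm\eta_k$ so that $\eta\theta_k$ has slope $-t$ there. This is possible because $\eta_ka_kb_k=|t|$. Consider
$$
tr+\eta\,(\theta_k(s_0+r)-\theta_k(s_0)).
$$
It vanishes for $r$ between $0$ and $8t$, and it is nonpositive when $tr\le0$. For the remaining $r$ it is at most $2|t||r|\le r^2/4$.

The terms $\theta_i$ with $i<k$ contribute at most $|t||r|/k$ to the braces in (5.1). Those with $i>k$ contribute at most $\eta_ka_k/k=32t^2/k$. Hence the maximum in (5.1) is at most $33t^2/k$, and the right-hand side of (5.1) is at most $-(\frac14-33a/k)t^2$. On the other hand, $\|y\|\omega(\|y\|)\le32t^2/k$. Let $k\to\infty$. □

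The smoothness assumption cannot be weakened to any Hölder class, even for two inequality constraints.

**Example 5.1.** Let $\varphi\ge0$ be smooth, supported in $[-1,1]$, with $\varphi(0)=1$. Put $\ell_k:=2^{-k}/(8k^2)$ and
$$
b(s):=\sum_{k\ge1}k4^{-k}\sum_{i\in\mathbb Z}\varphi\big((s-i2^{-k})/\ell_k\big).
$$
The $k$th term has $C^{1,\alpha}$ norm $O(k^52^{-(1-\alpha)k})$, so $b$ is $C^{1,\alpha}$ for every $\alpha<1$. The supports cover at most a fraction $\sum_k1/(4k^2)<1$ of $[0,1]$. Hence $Z:=\{b=0\}$ has positive measure. Since $b\ge0$, we have $b'=0$ on $Z$.

Take $f(x):=x_1^2/2$, $G(x):=(-x_2,-x_2-b(x_1))$ and $K:=\mathbb R^2_-$. Let $c=(c_1,-a)$ with $c_1\in Z$ and $a>0$. Condition (LB) and Robinson's constraint qualification hold. The solution is $(c_1,0)$, and $\lambda:=(0,a)$ is a multiplier.

Choose $s_k\in2^{-k}\mathbb Z$ within $2^{-k}$ of $c_1$, and put $\eta_k:=k4^{-k}$. The point $(s_k,-\eta_k)$ is feasible for $y_k:=(-\eta_k,0)$. Therefore
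$$
v_c(y_k)-v_c(0)-\langle\lambda,y_k\rangle\le\Big(\frac1{2k}-a\Big)\|y_k\| .
$$
So, for a set of $c$ of positive measure, some multiplier is not a Fréchet subgradient, and hence is not augmented.

Finally, Shapiro and Sun (2004) asked whether the sigma term
$$
\phi(d):=-\sigma(\lambda,T_K^2(z,d)),\qquad\lambda\in N_K(z),
$$
is lower semicontinuous on $T_K(z)\cap\lambda^\perp$ for every convex set $K$. For second-order regular sets in finite dimensions, this follows from Mohammadi et al. (2021, Theorem 3.3). In general the answer is no, even for semialgebraic sets. The example is an instance of the envelope effect of Kawasaki (1988).

**Example 5.2.** Let $K\subset\mathbb R^3$ be the epigraph of
$$
\gamma(z_1,z_2):=\max_{s\ge0}\{2z_1s^2-z_2s-s^4\}.
$$
Take $z:=0$ and $\lambda:=(0,0,-1)$. The convex function $\gamma$ satisfies $0\le\gamma(z_1,z_2)=O(z_1^2+|z_2|^{4/3})$. It is therefore strictly differentiable at the origin, with zero gradient. Consequently $T_K(0)\cap\lambda^\perp=\{d:d_3=0\}$, and on this plane
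$$
\phi(d)=\limsup_{t\downarrow0}\,2\gamma(td_1,td_2)/t^2 .
$$
Since $\gamma(t,0)=t^2$ for $t\ge0$, we have $\phi(1,0,0)=2$. For $\varepsilon>0$ and small $t>0$, we have $2ts-s^3\le2t^{3/2}\le\varepsilon t$ for all $s\ge0$. Hence $\gamma(t,\varepsilon t)=0$ and $\phi(1,\varepsilon,0)=0$. Thus $\phi$ is not lower semicontinuous at $(1,0,0)$.

This set is outside the scope of the second-order theorem of Shapiro and Sun (2004). It is semialgebraic, so the generic results of §§3 and 4 apply to it.
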